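# On the size of approximate certificates that no cut exists: the three-index assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Dokka, Mourtos and Spieksma measure the complexity of separation in $T$, the number of positive entries of the input $x$. We apply this measure to the negative answer, for all valid inequalities at once. Every point $x$ of the three-index assignment polytope has a certificate of size $2^{O(1/\varepsilon)}T$ showing that $(1-\varepsilon)x$ satisfies every valid inequality with nonnegative coefficients. The certificate is a sequence of partial assignments, listed by its changes, and it can be checked with a linear number of arithmetic operations. For certificates of this form and small $\varepsilon$, size $2^{\Omega(1/\varepsilon)}T$ can be necessary. If each index lies in at most $d$ triples of the support, then $(1-\varepsilon)x$ is also dominated by the average of $O(\varepsilon^{-6}d\log 2d)$ assignments, however large the instance is. Both upper bounds extend to matchings in hypergraphs of bounded rank. They are existence results: we give no efficient way of finding the certificates.

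## 1 Motivation

A separation routine either returns a violated inequality or reports that there is none. The first answer is checked by evaluating the inequality. The second is a statement about a whole class of inequalities, and it is less clear what a short proof of it looks like.

Dokka, Mourtos and Spieksma [10] argue that separation should be measured in the size $T$ of the support of $x$. They separate two classes of clique inequalities of the three-index assignment polytope in $O(T)$ steps. For the class of *all* valid inequalities no polynomial algorithm can be expected. One can still ask whether the support governs the length of a proof that no cut exists.

The standard proof writes $x$ as a convex combination of assignments. Carathéodory's theorem gives at most $T$ assignments of $n$ triples each. This bound is quadratic in $T$ in the sparse case $T=O(n)$ that motivates [10].

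We show that any fixed relative tolerance $\varepsilon$ makes the length linear. Our certificates describe a convex combination of assignments that dominates $(1-\varepsilon)x$ in *every* coordinate. For points $x$ of the polytope we prove the following.

- There is always a certificate of size $2^{O(1/\varepsilon)}T$ (Section 5).
- If each index lies in at most $d$ triples of the support, then $O(\varepsilon^{-6}d\log 2d)$ assignments suffice (Section 6). When some index lies in $d$ such triples, at least $d$ are needed. For bounded $d$ and fixed $\varepsilon$, the number of assignments is thus a constant.
- For each small $\varepsilon$, some points need certificates of size $2^{\Omega(1/\varepsilon)}T$ (Section 7). So the first bound is optimal up to the constant in the exponent.

The upper bounds hold for every set packing problem with at most $k$ ones per column, with constants depending on $k$. The second also gives near-optimal list colourings of multihypergraphs with sparse support, and near-optimal fractional list colourings of bounded-degree graphs with a bounded denominator.

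## 2 An overview of related work

### 2.1 Separation

Balas and Saltzman [6] found several classes of facets of the three-index assignment polytope. Balas and Qi [5] and Gwan and Qi [13] separate particular classes in $O(n^3)$ steps, and [10] obtains $O(T)$ for the clique classes. These are exact algorithms for single classes. Our results are approximate and existential, but concern the whole integer hull.

### 2.2 Short convex combinations

The usual way to shorten a convex combination is to sample from it; see Althöfer [2] and Barman [7]. To control all coordinates one takes a union bound, so the number of samples grows with $\log n$ even for bounded $d$. The local lemma does not remove this dependence, because distant parts of a random assignment with marginals $x$ may be strongly correlated.

### 2.3 Colouring

Kahn conjectured that the list chromatic index of a multihypergraph of bounded rank is asymptotic to its fractional chromatic index $\chi'_f$; see [17, Conjecture 2.5]. He proved this when codegrees are small [14], extending a theorem of Pippenger and Spencer [20], and for multigraphs [15]. Corollary 2 gives the same conclusion under a different hypothesis. Codegrees are unrestricted, but the number $d$ of *distinct* edges at a vertex must satisfy $d\log 2d=o(\chi'_f)$. We do not assert the conclusion without this hypothesis.

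Alon, Tuza and Voigt [1] showed that the fractional choice number of a graph equals its fractional chromatic number. Their denominator depends on the graph. Corollary 3 comes within a factor $1+\varepsilon$ with a denominator depending only on $\varepsilon$ and the maximum degree.

### 2.4 Borrowed tools

The series in Lemma 1 is the Rubio de Francia iteration from harmonic analysis. Averaging over thresholds in Section 5 is a form of Baker's shifting technique [4]. Algorithm 2 runs multiplicative weights [3] at each vertex, in the manner of Blackwell's approachability argument. Section 7 combines a dictatorship test for the long code [11, 16], expander replacement [19], and the truth-setting gadget for three-dimensional matching [12].

## 3 The idea

View a convex combination as a timetable on $[0,1)$, in which each triple is switched on for part of the time. Its size is the number of times a triple is switched on. Parts of an assignment that do not change then cost nothing.

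Sampling with suitably short time slots serves most triples well. To serve the rest, we resample around them with shorter slots, fading the new sample into the old timetable. The set needing repair shrinks fast enough to pay for the shorter slots. This gives the linear bound.

To bound the *number of assignments* we cannot shorten the slots, and we need a different argument. Each index keeps its own accounts for the triples through it, and sets its own prices. The prices of different indices need not come from any common objective function. Nevertheless, some partial assignment, together with bounded side payments, satisfies all indices at once (Lemma 4). Each index has its own potential function, so no union bound over the instance is needed.

## 4 The 3-index assignment polytope

Let $I_1,I_2,I_3$ be disjoint sets of size $n$. An *assignment* is a set of $n$ disjoint triples from $I_1\times I_2\times I_3$. Let $P_I^n$ be the convex hull of the incidence vectors of assignments.

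More generally, let $H=(V,E)$ be a finite hypergraph of *rank at most $k$*: its edges are nonempty and have at most $k$ vertices. Two edges may have the same vertex set. A *matching* is a set of pairwise disjoint edges, and $P(H)$ is the convex hull of the incidence vectors of matchings. So $x\in P(H)$ means that some random matching contains each edge $e$ with probability $x_e$. This property survives restriction to a subset of the edges.

We write $x(A)=\sum_{e\in A}x_e$, and $T$ for the number of positive entries of $x$. Let $N(e)$ be the set of edges meeting $e$, including $e$. For $x\in P(H)$,
$$x(N(e))\le k. \tag{1}$$

All sets of times below are finite unions of intervals $[a,b)$. The length of such a set $S$ is $|S|$.

**Definition 1** A *schedule* assigns a set $S_e\subseteq[0,1)$ to each edge, so that $S_e\cap S_f=\emptyset$ whenever $e$ and $f$ are distinct and meet. Its *size* is the total number of maximal intervals of the sets $S_e$. It is an *$\varepsilon$-certificate* for $x$ if $|S_e|\ge(1-\varepsilon)x_e$ for every $e$.

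List the endpoints of a schedule in order of time. One sweep, with a busy flag for each vertex, checks Definition 1 in $O(\text{size}+T)$ arithmetic operations for fixed $k$.

In the three-index case, the triples that are on at a given time extend to an assignment. An $\varepsilon$-certificate therefore gives $y\in P_I^n$ with $y\ge(1-\varepsilon)x$. Hence
$$(1-\varepsilon)\,a^{\top}x\le a_0$$
for every inequality $a^{\top}z\le a_0$ with $a\ge0$ that is valid for $P_I^n$. Every valid inequality takes this form after adding multiples of the assignment equations. The tolerance refers to this form.

## 5 Certificates of linear size

In this section $H$ has rank at most $k$ and $x\in P(H)$. We delete the edges outside the support, so that $x>0$.

### 5.1 Repairing a schedule

**Lemma 1** *For every $\varphi_0:E\to\mathbb R_{\ge0}$ there is $\varphi\ge\varphi_0$ such that $\sum_e x_e\varphi(e)\le2\sum_e x_e\varphi_0(e)$ and, for every edge $e$,*
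$$\sum_{i\in\mathbb Z:\ 2^i>\varphi(e)}x\big(\{f\in N(e):\varphi(f)\ge2^i\}\big)\le4k. \tag{2}$$

*Proof* Put $(A\psi)(e)=\sum_{f\in N(e)}x_f\psi(f)$. By (1), $\sum_e x_e(A\psi)(e)\le k\sum_e x_e\psi(e)$ for $\psi\ge0$. So the series $\varphi=\sum_{j\ge0}(A/2k)^j\varphi_0$ converges and satisfies the first bound. Also $A\varphi=2k(\varphi-\varphi_0)\le2k\varphi$. The term of (2) with index $i$ is therefore at most $2k\varphi(e)2^{-i}$. Summing the geometric series gives (2). $\square$

For the rest of this subsection, let $B$ be a positive integer with $x_e\ge1/B$ for all $e$. Each edge is also given a set $Z_e\subseteq[0,1)$ of times that are useless to it. Call $e$ *$\beta$-good* in a schedule $S$ if
$$|S_e|\le(1+\beta)x_e\qquad\text{and}\qquad|S_e\setminus Z_e|\ge(1-|Z_e|-\beta)x_e .$$

---

**Algorithm 1** Repairing a schedule $S$ around $Q\subseteq E$, with integer parameter $J$

1. Set $S_e:=\emptyset$ for $e\in Q$.
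2. Let $\varphi$ be given by Lemma 1 for the indicator function of $Q$. Put $Q_i=\{e:\varphi(e)\ge2^{-i}\}$ for $0\le i<J$.
3. Cut $[0,1)$ into $\ell=8^JB$ equal slots.
4. For each slot draw a uniform $i\in\{0,\dots,J-1\}$ and a matching $M$ with marginals $x$, all independently. Remove the slot from $S_e$ if $e\in Q_i$, or if $e$ meets an edge of $M\cap Q_i$. Then give the whole slot to each edge of $M\cap Q_i$.

---

**Lemma 2** *Let $0\le\beta\le1$ and $J\ge13k$, and suppose every edge outside $Q$ is $\beta$-good in $S$. Then there are a schedule $S'$ and a set $Q'$ such that every edge outside $Q'$ is $(\beta+9k/J)$-good in $S'$, and*
$$x(Q')\le2^{-J}x(Q),\qquad \operatorname{size}(S')\le\operatorname{size}(S)+32^JB\,x(Q).$$

*Proof* Let $S$ denote the schedule after Step 1, so that $|S_e|\le2x_e$ for all $e$. The output $S'$ of Algorithm 1 is a schedule by construction. Put $X=2^Jx(Q)$. Lemma 1 gives $Q\subseteq Q_i$ and $x(Q_i)\le2^{i+1}x(Q)\le X$.

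For a single slot, let $p_e$ be the probability that $e\in Q_i$. Let $r_e$ be the probability that $e\notin Q_i$ and $e$ meets an edge of $M\cap Q_i$. Then
$$r_e\le\frac1J\sum_{i:\ e\notin Q_i}x(N(e)\cap Q_i).$$
By (2), $r_e\le4k/J$. By (1), $\sum_e r_ex_e\le kX$. Also $\sum_e p_ex_e\le X$. So the numbers $\mu_e=(3p_e+2r_e)x_e$ satisfy
$$\sum_e\mu_e\le5kX. \tag{3}$$

*Expectations.* For every set $Y$ of times,
$$\mathbb E|S'_e\cap Y|=p_ex_e|Y|+(1-p_e-r_e)|S_e\cap Y|.$$
Edges in $Q$ have $p_e=1$, and all other edges are $\beta$-good. Hence every edge satisfies
$$\mathbb E|S'_e|\le(1+\beta)x_e,\qquad \mathbb E|S'_e\setminus Z_e|\ge(1-|Z_e|-\beta-8k/J)x_e .$$
Let $Q'$ consist of the edges for which one of these two lengths differs from its mean by more than $kx_e/J$. All other edges are $(\beta+9k/J)$-good.

*Deviations.* We have
$$\mathbb E|S'_e\triangle S_e|\le p_ex_e+(p_e+r_e)|S_e|\le\mu_e.$$
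The difference $|S'_e\cap Y|-|S_e\cap Y|$ is a sum of independent terms, one for each slot. The absolute value of a term is at most the length of $S'_e\triangle S_e$ within that slot, which is at most $1/\ell$. So the variance is at most $\mu_e/\ell\le8^{-J}\mu_ex_e$.

Chebyshev's inequality gives $x_e\Pr(e\in Q')\le2J^28^{-J}\mu_e/k^2$. With (3),
$$\mathbb E\,x(Q')\le10J^28^{-J}X .$$

*Size.* Carry out all removals before all additions. Each operation adds at most one interval. Removing a slot from $S_e$ can add an interval only if the slot lies inside $S_e$, and there are at most $2x_e\ell$ such slots. The expected increase for $e$ is thus at most
$$2x_e\ell(p_e+r_e)+\ell p_ex_e=\ell\mu_e.$$
So the total increase is bounded by a nonnegative random variable of mean at most $5k\ell X$.

By Markov's inequality, some outcome exceeds neither expectation bound by more than a factor $3$. Since $30J^2\le2^J$ and $15k\le2^J$, this outcome proves the lemma. $\square$

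**Lemma 3** *For $0<\gamma\le1$ there is a schedule of size at most $2^{O(k/\gamma)}B\,x(E)$ in which every edge is $\gamma$-good.*

*Proof* Let $J=\lceil18k/\gamma\rceil$. Start with the empty schedule, $Q=E$ and $\beta=0$. In round $j=1,2,\dots$ apply Lemma 2 with parameter $j^2J$. The value of $\beta$ stays below $\sum_j9k/(j^2J)\le\gamma$.

Before round $j$ we have $x(Q)\le2^{-J\sum_{i<j}i^2}x(E)$. As $x_e\ge1/B$, the set $Q$ is eventually empty. Moreover $5j^2-\sum_{i<j}i^2\le231-j$ for all $j\ge1$. So the final size is at most
$$B\,x(E)\sum_{j\ge1}2^{J(231-j)}\le2^{231J}B\,x(E).\qquad\square$$

### 5.2 Entries of different magnitudes

Lemma 3 gives a linear bound when all entries have the same order of magnitude. In general we divide the edges into bands, and give priority to the bands with shorter slots.

**Theorem 1** *Let $H$ have rank at most $k$, let $x\in P(H)$ have $T$ positive entries, and let $0<\varepsilon<1$. Then $x$ has an $\varepsilon$-certificate of size $2^{O(k/\varepsilon)}T$. In particular, every $x\in P_I^n$ has one of size $2^{O(1/\varepsilon)}T$.*

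*Proof* Apply Lemma 1 to $\varphi_0(e)=1/x_e$. Then $\varphi(e)\ge1/x_e\ge1$ and $\sum_e x_e\varphi(e)\le2T$. Put $J=\lceil16k/\varepsilon\rceil$, and fix a residue $r$ modulo $J$. The *bands*
$$E_i=\{e:\ 2^{i-J}\le\varphi(e)<2^i\},\qquad i\equiv r\pmod J,$$
partition $E$.

Treat the nonempty bands in decreasing order of $i$. For $e\in E_i$, let $Z_e$ be the union of the sets $S_f$ already chosen for edges $f\in N(e)$ in higher bands. Apply Lemma 3 to $E_i$ with $B=2^i$ and $\gamma=\varepsilon/2$. This gives the sets $S_e$ for $e\in E_i$. Since
$$2^ix(E_i)\le2^J\sum_{e\in E_i}x_e\varphi(e),$$
all bands together use $2^{O(k/\varepsilon)}T$ intervals.

The sets $R_e=S_e\setminus Z_e$ form a schedule of $H$, and
$$|R_e|\ge(1-|Z_e|-\varepsilon/2)x_e. \tag{4}$$

Suppose a maximal interval of $R_e$ starts at time $t$. Then $t$ is an endpoint of a maximal interval of $S_f$ for some $f\in N(e)$. Charge the interval to $(f,t,v)$, where $v\in e\cap f$. At most one edge through $v$ is on at time $t$, so no $(f,t,v)$ is charged twice. Thus $R$ has at most $2k$ times as many intervals as $S$.

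Now vary $r$. If $e\in E_i$, then
$$|Z_e|\le2\,x\big(\{f\in N(e):\varphi(f)\ge2^i\}\big).$$
Different residues give different values of $i$, all with $2^i>\varphi(e)$. By (2), the average of $|Z_e|$ over the $J$ residues is at most $8k/J\le\varepsilon/2$.

Compress each of the $J$ schedules to length $1/J$ and concatenate them. By (4), the result is an $\varepsilon$-certificate. Its size is $2^{O(k/\varepsilon)}T$. $\square$

## 6 Certificates with few assignments

### 6.1 Reconciling local prices

**Lemma 4** *Let $x\in P(H)$, $0<\theta\le1/3$ and $K=10/\theta^2$. Let prices $\pi_{ve}\ge0$ be given for all $v\in e\in E$. Then there are a matching, with incidence vector $y$, and real numbers $g_{ve}$ $(v\in e\in E)$ such that, with $c_e=x_e+y_e$,*

*(a) $\sum_{e\ni v}\pi_{ve}g_{ve}\le0$ for every vertex $v$;*

*(b) $\sum_{v\in e}g_{ve}=x_e-y_e-3\theta c_e$ for every edge $e$;*

*(c) $\sum_{v\in e}|g_{ve}|\le Kc_e$ for every edge $e$.*

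*Proof* We use induction on $|V|$; the case $V=\emptyset$ is trivial. Write $b_e=x_e-y_e-3\theta c_e$ and $\Lambda=4/\theta^2$.

*Step 1: a sufficient condition.* Let $U\subseteq V$ be nonempty, and let $M$ be a matching whose edges lie inside $U$, with incidence vector $y$. For $w\in\mathbb R^U_{\ge0}$ and an edge $e$ meeting $U$, put
$$\mathrm{lo}_e(w)=\min_{v\in e\cap U}w_v\pi_{ve},\qquad \mathrm{hi}_e(w)=\max_{v\in e\cap U}w_v\pi_{ve}.$$
We claim that it suffices to find $U$ and $M$ such that, for all $w\ge0$,
$$\sum_{e\cap U\ne\emptyset}b_e\,\mathrm{lo}_e(w)\ \le\ \Lambda\sum_{e\cap U\ne\emptyset}c_e\big(\mathrm{hi}_e(w)-\mathrm{lo}_e(w)\big). \tag{5}$$

Let $\mathcal G$ be the polytope of arrays $g$, on the edges meeting $U$, that satisfy (b) and (c) and have $g_{ve}=0$ for $v\notin U$. Given $w$, put $b_e+\Lambda c_e$ on a vertex attaining $\mathrm{lo}_e(w)$, and put $-\Lambda c_e$ on a vertex attaining $\mathrm{hi}_e(w)$. Add the two amounts if these vertices coincide. This array lies in $\mathcal G$, because $|b_e|\le2c_e$. By (5) it satisfies
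$$\sum_{v\in U}w_v\sum_{e\ni v}\pi_{ve}g_{ve}\le0.$$
By the minimax theorem, a single $g\in\mathcal G$ satisfies this for all $w\ge0$. That is (a) for every $v\in U$.

Now delete $U$ and all edges meeting it, and apply induction to the rest. The two matchings and the two arrays combine, which proves the claim.

*Step 2: choosing $U$ and $M$.* If $U=V$ and $M=\emptyset$ satisfy (5), we are done. Otherwise fix $w\in\mathbb R_{\ge0}^V$ violating (5) for this pair. Write $l_e$ and $h_e$ for the minimum and maximum of $w_v\pi_{ve}$ over $v\in e$. Then
$$\sum_ex_eh_e>\Lambda\sum_ex_e(h_e-l_e).$$

Call $e$ *balanced* if $l_e>0$ and $h_e\le(1+\theta)l_e$. Every other edge has $h_e-l_e\ge\theta h_e/2$. Let $W_1$ and $W_0$ be the sums of $x_eh_e$ over the balanced and the unbalanced edges, respectively. Then $W_1+W_0>(2/\theta)W_0$, and so $\theta W_1>W_0$.

For $U\subseteq V$, let $\mathrm{In}(U)$ be the set of balanced edges inside $U$. Let $\mathrm{Out}(U)$ be the set of all other edges meeting $U$. Put
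$$\mathrm{val}(U)=\theta\sum_{\mathrm{In}(U)}x_eh_e-\sum_{\mathrm{Out}(U)}x_eh_e .$$
The support of $w$ has value $\theta W_1-W_0>0$. Choose $U$ of maximum value among the subsets of this support; it is nonempty. Choose a matching $M\subseteq\mathrm{In}(U)$ of maximum $h$-weight. From now on $y$, $b$ and $c$ refer to this $M$.

*Step 3: an inequality for every subset.* For $F\subseteq U$ define three sets of edges:

- $A$ consists of the edges of $\mathrm{In}(U)$ inside $F$;
- $C$ consists of the edges of $\mathrm{In}(U)$ meeting both $F$ and $U\setminus F$;
- $O$ consists of the edges $e\in\mathrm{Out}(U)$ with $e\cap U\subseteq F$.

The inequality $\mathrm{val}(U)\ge\mathrm{val}(U\setminus F)$ reads
$$\sum_Ox_eh_e\le\theta\sum_Ax_eh_e+(1+\theta)\sum_Cx_eh_e .$$
The edges of $M$ meeting $F$ can be replaced by any matching in $A$. Since $x\in P(H)$, some matching in $A$ has weight at least $\sum_Ax_eh_e$. Hence
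$$\sum_Ax_eh_e\le\sum_{A\cup C}y_eh_e .$$
Adding the two inequalities gives
$$\sum_Ox_eh_e+\sum_A\big((1-\theta)x_e-y_e\big)h_e\le2\sum_Cc_eh_e. \tag{6}$$

*Step 4: verifying (5).* Take any $w'\in\mathbb R^U_{\ge0}$ and put $\rho_v=w'_v/w_v$. Let $\rho_e^-$ and $\rho_e^+$ be the minimum and maximum of $\rho$ on $e\cap U$. Apply (6) to $F=\{v\in U:\rho_v>t\}$ and integrate over $t\ge0$:
$$\sum_{\mathrm{Out}(U)}x_eh_e\rho_e^-+\sum_{\mathrm{In}(U)}\big((1-\theta)x_e-y_e\big)h_e\rho_e^-\le2\sum_{\mathrm{In}(U)}c_eh_e(\rho_e^+-\rho_e^-).$$

Abbreviate $\mathrm{lo}_e=\mathrm{lo}_e(w')$ and $\mathrm{hi}_e=\mathrm{hi}_e(w')$. Every edge meeting $U$ has $\mathrm{lo}_e\le h_e\rho_e^-$. Edges in $\mathrm{In}(U)$ are balanced, so they also satisfy
$$h_e\rho_e^-\le(1+\theta)\mathrm{lo}_e,\qquad h_e\rho_e^+\le(1+\theta)\mathrm{hi}_e.$$
Substituting these bounds yields
$$\sum_{\mathrm{Out}(U)}x_e\mathrm{lo}_e+\sum_{\mathrm{In}(U)}(x_e-y_e-\theta c_e)\mathrm{lo}_e\le\sum_{\mathrm{In}(U)}c_e\big(4(\mathrm{hi}_e-\mathrm{lo}_e)+2\theta\,\mathrm{lo}_e\big).$$
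Since $b_e\le x_e$ and $\Lambda\ge4$, this implies (5) for $w'$. $\square$

### 6.2 Rounding with a local error term

We allow lists of colours, which needs no extra work. A *request* $r$ consists of an edge $e(r)$ and a finite set $L(r)$ of colours. Several requests may have the same edge.

---

**Algorithm 2** Choosing one matching per colour, with parameters $\theta$ and $\eta$

1. Set $u_{vr}:=1$ for every request $r$ and every $v\in e(r)$.
2. For each colour $t$ in turn:
   - Let $\pi_{ve}$ be the sum of $u_{vr}$ over the requests with $e(r)=e$ and $t\in L(r)$.
   - Obtain a matching $M_t$ and an array $g$ from Lemma 4.
   - For every $r$ with $t\in L(r)$ and every $v\in e(r)$, multiply $u_{vr}$ by $1+\eta g_{v,e(r)}$.

---

**Theorem 2** *There is an absolute constant $C_0$ with the following property. Let $H$ have rank at most $k$, let $x\in P(H)$ and let $0<\varepsilon<1$. Suppose each vertex lies in $e(r)$ for at most $D$ requests $r$, where $D\ge1$. Then there are matchings $M_t$, one for each colour, such that every request satisfies*
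$$\big|\{t\in L(r):e(r)\in M_t\}\big|\ \ge\ (1-\varepsilon)\,x_{e(r)}|L(r)|-C_0k\varepsilon^{-5}\ln D .$$

*Proof* Run Algorithm 2 with $\theta=\varepsilon/8$ and $\eta=\theta/(2K^2)=\theta^5/200$. By (c), $|\eta g_{ve}|\le1/2$, so all weights stay positive. By (a), the sum $\sum_ru_{vr}$ never increases, for each vertex $v$. Hence $u_{vr}\le D$ throughout.

Fix a request $r$ with edge $e$. The quantity $\sum_{v\in e}\ln u_{vr}$ starts at $0$ and ends at most at $k\ln D$. We have $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and $c_e\le2$. So by (b) and (c), each colour of $L(r)$ changes this quantity by at least
$$\eta(x_e-y_e-3\theta c_e)-\eta^2K^2c_e^2\ \ge\ \eta(x_e-y_e-4\theta c_e).$$
Let $n_r$ be the number to be bounded. Summing over $L(r)$ gives
$$(1-4\theta)x_e|L(r)|-(1+4\theta)n_r\le\eta^{-1}k\ln D .$$
The theorem follows, since $(1-4\theta)/(1+4\theta)\ge1-\varepsilon$. $\square$

**Corollary 1** *Let $H$ have rank at most $k$, let $x\in P(H)$ and let $0<\varepsilon<1$. Suppose each vertex lies in at most $d$ edges of the support, where $d\ge1$. Then $(1-\varepsilon)x$ is dominated by the average of $O(k^2\varepsilon^{-6}d\log2d)$ matchings. For $x\in P_I^n$ these can be taken to be assignments.*

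*Proof* Put $a=\lceil C_0k(\varepsilon/2)^{-5}\ln2d\rceil$ and $B=\lceil2kda/\varepsilon\rceil$. Give each edge of the support one request, with list $\{1,\dots,B\}$. Theorem 2 gives $B$ matchings covering each such edge $e$ at least $(1-\varepsilon/2)Bx_e-a$ times.

A greedy colouring partitions the support into $kd$ matchings. Add each of them $a$ times. There are now $B'=B+kda\le(1+\varepsilon/2)B$ matchings. Each edge lies in at least $(1-\varepsilon/2)Bx_e\ge(1-\varepsilon)B'x_e$ of them. In the three-index case, extend each matching to an assignment. $\square$

### 6.3 Consequences for colouring

Give each edge $e$ of $H$ a positive integer multiplicity $m_e$. The *fractional chromatic index* $\chi'_f$ is the least $t$ with $m/t\in P(H)$. The *list chromatic index* $\chi'_\ell$ is the least list size that always allows the copies of the edges to be coloured from their lists, with intersecting copies coloured differently.

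**Corollary 2** *Let $0<\varepsilon<1$. A multihypergraph of rank at most $k$, with at most $d$ distinct edges at each vertex, satisfies*
$$\chi'_\ell\le(1+\varepsilon)\chi'_f+O\big(k^2\varepsilon^{-5}d\log(2kd/\varepsilon)\big).$$
*In particular, $\chi'_\ell=(1+o(1))\chi'_f$ when $k$ is fixed and $d\log2d=o(\chi'_f)$.*

*Proof* Let $D\le\chi'_f$ be the maximum degree, counting multiplicities. Put $\delta=\varepsilon/4$ and $a=C_0k\delta^{-5}\ln D$. The constant vector $1/(kd)$ lies in $P(H)$, by greedy colouring. By convexity, so does the vector
$$x_e=\frac{m_e+a}{\chi'_f+kda}.$$

Make each copy of each edge a request. Suppose all lists have size at least $(\chi'_f+kda)/(1-\delta)$. By Theorem 2, each copy of $e$ has at least $m_e$ colours $t$ in its list with $e\in M_t$. The copies of $e$ can pick distinct such colours one after another, and the resulting colouring is proper.

Finally, with $Y=C_0k^2\delta^{-5}d$ we have $kda=Y\ln D\le\delta D+Y\ln(Y/\delta)$. Since $(1+\delta)/(1-\delta)\le1+\varepsilon$, the bound follows. $\square$

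A graph is *$(a:b)$-choosable* if, from any lists of size $a$, each vertex can choose $b$ colours so that adjacent vertices choose disjoint sets.

**Corollary 3** *There is an absolute constant $C_1$ such that, for $0<\varepsilon<1$, every graph $G$ of maximum degree $\Delta$ is $(a:b)$-choosable whenever $b\ge C_1\Delta\varepsilon^{-6}$ and $a\ge(1+\varepsilon)\chi_f(G)\,b$.*

*Proof* Discard isolated vertices, and represent each vertex of $G$ by its set of incident edges. This gives a hypergraph of rank $\Delta$ whose matchings are the stable sets of $G$. Apply Theorem 2 with $x\equiv1/\chi_f(G)$, $D=2$ and tolerance $\varepsilon/4$. Each vertex receives at least $(1+\varepsilon/2)b-O(\Delta\varepsilon^{-5})\ge b$ colours. $\square$

## 7 A matching lower bound

We now show that the exponential factor in Theorem 1 cannot be avoided. In our instance, triples with small entries force certain gadgets to change their value often. Binary trees of depth about $1/\varepsilon$ then pass these changes on to exponentially many other gadgets.

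We use two published results. A *test* is an ordered triple $(y,y',y'')$ of vectors in $\{0,1\}^q$ such that in no coordinate are all three entries equal.

**Fact 1** (Kalai [16], using Friedgut, Kalai and Naor [11]; see [18, Section 2.5]) *Suppose $F:\{0,1\}^q\to\{0,1\}$ has $F(y)=F(y')=F(y'')$ for at most a fraction $\delta$ of the tests. Then there are $\sigma\in\{1,\dots,q\}$ and $b\in\{0,1\}$ such that $F(y)=y_\sigma\oplus b$ for all but a fraction $O(\delta)$ of the vectors $y$. The implied constant is absolute.*

**Fact 2** (see Bollobás [8]) *There is $h>0$ such that, for every even $p\ge4$, some cubic graph on $p$ vertices has at least $h|A|$ edges leaving each set $A$ of at most $p/2$ vertices.*

The functions in Fact 1 are the words of the long code [9] and their complements.

### 7.1 The instances

Let $s\ge2$, $q=2^s$ and $N=3\cdot6^q$. We build a hypergraph $H$ with three vertex classes, in which every edge has one vertex in each class.

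*Cells.* A cell has *rim vertices* $v_1,\dots,v_{12}$, *tips* $t_1,\dots,t_{12}$, and the twelve triples $\{v_j,v_{j+1},t_j\}$, with indices modulo $12$. The classes are as follows.

- Class 1 contains the rim vertices with odd index.
- Class 2 contains $v_2,v_4,v_6,v_8,v_{10},t_{11},t_{12}$.
- Class 3 contains $v_{12},t_1,\dots,t_{10}$.

Rim vertices lie in no other triples. Given a matching, the cell is *intact* if its whole rim is covered, and *broken* otherwise. An intact cell uses either its six odd triples (*value* 1) or its six even triples (*value* 0).

We call $t_9$ the *0-port* and $t_{12}$ the *1-port*. In an intact cell, the $b$-port is available to other triples exactly when the value is $b$.

*Links.* To link two cells, identify one of the tips $t_1,t_3,t_5,t_7$ of each with one of the tips $t_2,t_4,t_6,t_8$ of the other. No tip is used twice, so a cell can have four links. Linked intact cells have the same value, and equal values cause no conflict.

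For each $y\in\{0,1\}^q$ take $2\cdot3^{q+1}$ *core cells*, linked along a graph from Fact 2. Link each core cell to the root of its own complete binary tree of linked cells, of depth $s$. All these cells *belong to* $y$. There are $2N$ core cells and $2Nq$ leaves in total.

*Test triples.* There are $N/3$ tests, and each $y$ has $3^{q+1}$ occurrences in them. Use half of the core cells of $y$ for these occurrences, one for each. For each test add a new *test vertex* in class 1. For each of the three cyclically consecutive pairs of its cells, add the triple formed by the test vertex, the 1-port of the first cell and the 0-port of the second.

*Probe triples.* Label the remaining core cells $(j,y)$, with $1\le j\le3^{q+1}$, and call them *probe cells*. Each gets a new vertex $z_{j,y}$ in class 1. For $1\le i\le q$, let $y^i$ be $y$ with coordinate $i$ flipped. Add the triple formed by $z_{j,y}$, the 0-port of $(j,y)$ and the 1-port of $(j,y^i)$. We call $i$ its *direction*. There are $N$ probe triples in each direction.

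*The point.* A *state* is a pair $(\sigma,b)\in\{1,\dots,q\}\times\{0,1\}$. It defines a matching as follows.

- Every cell belonging to $y$ takes the value $y_\sigma\oplus b$.
- In each test the three values are not all equal, so exactly one cyclically consecutive pair has values $(1,0)$. Take the corresponding test triple.
- For each probe cell $(j,y)$ of value 0, take the probe triple of direction $\sigma$ through $z_{j,y}$.

Let $x$ be the average of these $2q$ matchings. They all cover every rim vertex and every test vertex. Every probe triple has $x_e=1/(2q)$. The hypergraph has $O(Nq)$ vertices and edges.

### 7.2 Counting the changes

**Lemma 5** *There is an absolute constant $c_0>0$ such that, if $\varepsilon s\le c_0$, every $\varepsilon$-certificate for $x$ has size at least $Nq^2/10$.*

*Proof* Let $M(t)$ be the matching that is on at time $t$. Expectations refer to a uniform $t\in[0,1)$, and all implied constants are absolute. Each rim vertex and each test vertex is uncovered for a time of at most $\varepsilon$. So each cell is broken for a time of at most $12\varepsilon$.

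Let $\alpha(t)$ be the fraction of core cells that are broken plus the fraction of test vertices that are uncovered. Then $\mathbb E\alpha\le13\varepsilon$.

*Decoding a state.* Let $F_t(y)$ be a majority value among the intact core cells of $y$, with ties broken arbitrarily. Within the core, all links leaving the intact minority end at broken cells. By Fact 2, the minority has at most $3/h$ times as many members as there are broken core cells of $y$. So all but a fraction $O(\alpha(t))$ of the core cells are intact and agree with $F_t$.

Suppose a test has its vertex covered, and its three cells are intact and agree with $F_t$. Then $F_t$ is not constant on that test. Hence $F_t$ is constant on only a fraction $O(\alpha(t))$ of the tests. Fact 1 gives a state $(\sigma(t),b(t))$, which we choose as a function of $M(t)$.

Call a cell belonging to $y$ *correct* if it is intact and has value $y_{\sigma(t)}\oplus b(t)$. All but a fraction $O(\alpha(t))$ of the core cells are correct. A leaf is correct if its core cell is correct and the $s+1$ tree cells on its path are intact.

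Let $\rho(t)$ and $\lambda(t)$ be the fractions of probe cells and of leaves that are not correct. We have shown that $\mathbb E\rho=O(\varepsilon)$ and $\mathbb E\lambda=O(\varepsilon s)$. Choose $c_0\le1$ so that both are at most $1/100$. Then also $\varepsilon\le1/2$. Call $t$ *regular* if $\lambda(t)\le1/10$. The other times have total length at most $1/10$.

*Many states occur.* Let $\Sigma=\{\sigma(t):t\text{ regular}\}$. A probe triple in $M(t)$ whose two cells are correct has direction $\sigma(t)$.

Consider the probe triples with direction outside $\Sigma$. At a regular time at most $2\rho(t)N$ of them are on, since each uses a port of an incorrect probe cell. At any time at most $N$ are on. Comparing with the time they must receive gives
$$(q-|\Sigma|)\,N\,\frac{1-\varepsilon}{2q}\le\Big(\frac2{100}+\frac1{10}\Big)N .$$
Hence $|\Sigma|\ge q/2$.

*Each change of state is expensive.* Take regular times $\tau_1<\dots<\tau_{q/2}$ with distinct values of $\sigma$. Two states with different $\sigma$ prescribe different values for exactly half of the leaves. So at least $3/10$ of the leaves are intact at both $\tau_j$ and $\tau_{j+1}$, with different values. Each such leaf has a triple with an interval starting in $(\tau_j,\tau_{j+1}]$. As $q\ge4$, the size is at least
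$$\frac3{10}\cdot2Nq\cdot\Big(\frac q2-1\Big)\ge\frac{Nq^2}{10}.\qquad\square$$

**Theorem 3** *There are absolute constants $c,\varepsilon_0>0$ with the following property. For every $0<\varepsilon\le\varepsilon_0$ there are arbitrarily large $n$ and points of $P_I^n$ all of whose $\varepsilon$-certificates have size at least $2^{c/\varepsilon}T$.*

*Proof* Build $H$ with $s=\lfloor c_0/\varepsilon\rfloor$. Take three copies of $H$, with their classes shifted cyclically. For each vertex of $H$, add the triple formed by its three copies. Each class now has $n=|V(H)|$ vertices.

A matching of $H$ gives an assignment: use it in all three copies, and use the added triples on the uncovered vertices. Average these assignments over the $2q$ states. The result is a point of $P_I^n$ with $T=O(Nq)$.

Any $\varepsilon$-certificate for this point restricts to one for $x$. By Lemma 5 its size is $\Omega(qT)=\Omega(2^sT)$, which is at least $2^{c/\varepsilon}T$ for small $\varepsilon$. Disjoint copies of the instance give arbitrarily large $n$. $\square$

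## 8 Conclusion

The measure proposed in [10] also governs approximate proofs that no cut exists. For the three-index assignment polytope and small $\varepsilon$, the worst-case size of an $\varepsilon$-certificate is $2^{\Theta(1/\varepsilon)}$ per positive entry. The number of assignments needed is bounded in terms of $\varepsilon$ and the local support size $d$ alone.

Two gaps remain. For fixed $\varepsilon$, the worst-case number of assignments lies between $d$ and $O(d\log2d)$, and we have not determined whether the logarithm is needed. Also, Theorem 3 concerns schedules only, so a different kind of certificate might depend more mildly on $\varepsilon$.
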